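\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Minimax Estimation and Selection for Multiple Functional Regression with Nearly Collinear Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Lian proved that group SCAD applied to principal component scores is consistent for estimation and selection in multiple functional regression, and left the optimal rate open. We determine this rate under his model assumptions. If the eigenvalue gaps are at least of order $k^{-\alpha-1}$ and the coefficients are at most of order $k^{-\tau}$, the minimax squared error is $n^{-(2\tau-1)(2\tau-\alpha)/(4\tau^2-\alpha)}$ for two or more predictors. This is polynomially slower than the rate for one predictor. A tapered group SCAD estimator attains it and has the oracle property. We also allow stronger collinearity, up to the point where identifiability is lost. Throughout this range we find the minimax rate, give a procedure that attains it without knowing the model class, and obtain a necessary and sufficient signal strength for consistent selection.\\
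\textit{Keywords:} Adaptive estimation, collinearity, functional linear regression, group SCAD, minimax rate, selection threshold.

\section{Introduction}
When a scalar response is regressed on several curves, the coefficients are hard to recover for two reasons. Each curve varies little in most directions, and a direction in which one curve does vary may be imitated by the other curves. The first difficulty is well understood. For a single predictor whose eigenvalue gaps are at least of order $k^{-\alpha-1}$, and a slope whose coordinates in the eigenbasis are $O(k^{-\tau})$, \cite{hall07} showed that principal component regression attains the minimax squared error $n^{-(2\tau-1)/(2\tau+\alpha)}$.

This paper is about the second difficulty. The model is
\begin{equation}\label{eqn:model}
Y_i=a_0+\sum_{j=1}^p\int_0^1\beta_j(t)X_{ij}(t)\,dt+\epsilon_i,\qquad 1\le i\le n,
\end{equation}
where $p$ is fixed and some of the $\beta_j$ may vanish. \cite{lian13} kept $K$ principal components of each predictor and applied the SCAD penalty of \cite{fan01} to each group of coefficients. His only restriction on the dependence between predictors is that the covariance matrix of the $pK$ retained scores has smallest eigenvalue at least of order $K^{-\alpha}$. His Theorem 1 states that the estimator is consistent and removes the irrelevant predictors. He explicitly set aside the question of optimal rates.

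Much of the later work concerns large numbers of covariates. \cite{kong16} proved oracle properties when high-dimensional scalar covariates are added, and \cite{fan15} treated sparse additive models. \cite{roche19} obtained oracle inequalities for the prediction error of the group Lasso. In a reproducing kernel framework, \cite{guo23} proved selection consistency under an irrepresentable condition and found the minimax prediction rate, and \cite{wu26} extended these results to generalized linear models. Prediction error, however, is insensitive to the directions in which predictors imitate one another. For the error in the coefficients, the closest result we know is that of \cite{mostafaiy26}. He obtained minimax $L_2$ rates for fixed $p$ under bounded kurtosis and a two-sided comparison between the covariance operator and the operator that defines smoothness.

Such comparisons are called link conditions in the theory of inverse problems \citep{cardot10,chen11}. Lian's condition is one-sided and concerns only finite sections of the covariance operator. It amounts to a bound on the sieve measure of ill-posedness of \cite{blundell07}. Rates based on that measure are usually derived with an additional condition limiting the effect of the discarded directions; see also \cite{helin22}. Without some condition of this kind, least squares on a sieve can even diverge \citep{seidman80}. Penalization in a Hilbert scale \citep{natterer84} is a known remedy when only a weak stability estimate is available \citep{egger18,werner19}, and our estimator uses that idea.

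In this article we find the minimax rate under Lian's model assumptions, with nothing added. It differs from the rate for one predictor, because a leading score of one curve can be almost reproduced by many remote scores of another. We then let the smallest eigenvalue decay like $K^{-\gamma}$ with $\gamma\ge\alpha$, and obtain matching upper and lower bounds for both estimation and selection. The bounds contain no logarithmic factors and require only fourth moments.

Section 2.1 defines the estimator, and Section 2.2 gives its rate, its oracle property and the lower bounds. Section 2.3 determines how weak a predictor can be and still be selected, and Section 2.4 treats adaptation. Section 3 notes what remains open. The proofs are in the Appendix.

\section{Methodology and Theoretical Properties}
\subsection{Estimation with Tapered Shrinkage}
The observations $(X_i,Y_i)$ are independent copies of $(X,Y)$. Here $X=(X_1,\ldots,X_p)$ and $\beta=(\beta_1,\ldots,\beta_p)$ lie in $\cH=(L_2[0,1])^p$. The error is independent of $X$, with mean zero and variance $\sigma^2$. Let $S=\{j:\beta_j\ne0\}$.

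Write $\Gamma$ for the covariance operator of $X$ and $\hat\Gamma$ for the sample covariance operator with divisor $n$. Their $j$-th diagonal blocks $\Gamma_j$ and $\hat\Gamma_j$ have eigenvalues $\lambda_{jk}$ and $\hat\lambda_{jk}$, in decreasing order, and orthonormal bases of eigenfunctions $\{\phi_{jk}\}$ and $\{\hat\phi_{jk}\}$. The empirical bases are chosen using the curves only. The scores are $\xi_{jk}=\ip{X_j-EX_j}{\phi_{jk}}$, and $\Lambda_K$ is the covariance matrix of $(\xi_{jk}:j\le p,\,k\le K)$.

Let $y=(Y_i-\bar Y)_{i\le n}$, and let $\hat Z$ be the $n\times pK$ matrix of empirical scores $\ip{X_{ij}-\bar X_j}{\hat\phi_{jk}}$. For $b=(b_1^\top,\ldots,b_p^\top)^\top$ with $b_j\in\mathbb R^K$, and weights $w_k\ge0$, define
\[
Q(b)=\frac1n\|y-\hat Zb\|^2+\sum_{j=1}^p\sum_{k=1}^Kw_kb_{jk}^2,\qquad
J(b)=Q(b)+\sum_{j=1}^pp_\lambda(\|b_j\|).
\]
The SCAD penalty is given by $p_\lambda(0)=0$ and $p_\lambda'(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$, with a fixed $a>2$. We take a global minimizer $\hat b$ of $J$ and set $\hat\beta_j=\sum_{k\le K}\hat b_{jk}\hat\phi_{jk}$. The choice $w\equiv0$ gives Lian's estimator. The oracle estimator $\tilde b$ minimizes $Q$ subject to $b_j=0$ for $j\notin S$.

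We write the ridge term as $b^\top Wb$ with $W$ diagonal, and put
\[
A=\hat Z^\top\hat Z/n+W,\qquad T=A^{-1}\hat Z^\top/n.
\]
Thus $\bar b=Ty$ is the unconstrained minimizer of $Q$. Under the conditions below, $A$ is invertible with probability tending to one. Otherwise these estimators may be set to zero.

\subsection{Optimal Rates and Oracle Properties}
Fix $C_0\ge1$ and exponents with $\alpha>1$, $\tau>\alpha+1/2$ and $1\le\nu\le\alpha\le\gamma$. Let $\cP$ be the class of models (\ref{eqn:model}) such that, for all $j$, $k$ and $K$:
\begin{enumerate}
\item[(a1)] $\int EX_j^4\le C_0$ and $E\epsilon^4\le C_0$.
\item[(a2)] $\lambda_{jk}-\lambda_{j,k+1}\ge C_0^{-1}k^{-\alpha-1}$ and $|\ip{\beta_j}{\phi_{jk}}|\le C_0k^{-\tau}$.
\item[(a3)] The smallest eigenvalue of $\Lambda_K$ is at least $C_0^{-1}K^{-\gamma}$.
\item[(a4)] $\lambda_{jk}\le C_0k^{-\nu}$.
\end{enumerate}
Let $\cP(\mu)$ be the subclass in which $\|\beta_j\|\ge\mu$ for all $j\in S$.

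\begin{remark}\label{rem:lian}
For $\nu=1$, (a4) follows from (a1), since $k\lambda_{jk}\le E\|X_j\|^2$. The case $\gamma=\alpha$, $\nu=1$ therefore consists exactly of Lian's model conditions (c1), (c2) and (c5), the last being read as a statement about all $K$. We use the numbering of the arXiv version of his paper, where $\tau$ is called $\beta$. The proof of his Lemma 3 also uses $\lambda_{jk}=O(k^{-\alpha})$, which is the case $\gamma=\nu=\alpha$.
\end{remark}

The results are expressed through
\[
\delta=2\tau-1-(\gamma-\nu).
\]
When $\delta>0$, define
\[
e_\theta=\max\Big\{2\gamma,\ \gamma+\delta+\frac{\theta\delta}{2\tau-1}\Big\},\qquad
r_n=n^{-\delta/e_1},\qquad s_n=n^{-\delta/e_{1/2}}.
\]
We let $K\to\infty$ and consider two choices of weights, together with one condition on $\lambda$.
\begin{enumerate}
\item[(t1)] (Plain truncation) $m=K$, $w\equiv0$, and $K^{2\gamma}+K^{2\alpha+\gamma-\nu}=o(n)$.
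\item[(t2)] (Tapering) $m=\lceil K^{\delta/(2\tau-1)}\rceil$, $K^{2\gamma}+K^{\gamma+\delta}=O(n)$, and
\[
w_k=I(k>m)\big\{K^{-\gamma}(k/m)^{2\alpha}+K^{-\nu}(k/K)^{2\tau}\big\}.
\]
\item[(t3)] $K/n+K^{-\gamma-\delta}=o(\lambda^2)$ and $\lambda^2=o(K^{-\gamma})$.
\end{enumerate}
Both (t1) and (t2) give $K^{\gamma+1}=o(n)$, so (t3) can always be met. If $\gamma=\nu$, then (t2) is a special case of (t1). A statement $Z_n=O_p(a_n)$ holds uniformly over a class if $\limsup_n\sup P(|Z_n|>Ha_n)\to0$ as $H\to\infty$, the supremum being over that class.

\begin{theorem}\label{thm:main}
Let $\delta>0$ and fix $\mu>0$. Assume (t3) and one of (t1), (t2). The following hold uniformly over $\cP(\mu)$.

(a) (Estimation rate) $\|\hat\beta-\beta\|^2=O_p(mK^\gamma/n+K^{-\delta})$. In particular, under (t2) with $K\asymp n^{1/e_1}$, we have $\|\hat\beta-\beta\|^2=O_p(r_n)$.

(b) (Oracle property) With probability tending to one, $\tilde b$ is the unique global minimizer of $J$, and $\{j:\hat\beta_j\ne0\}=S$.
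\end{theorem}

In all lower bounds, ``$C_0$ is large'' means that $C_0$ exceeds a constant depending only on the four exponents.

\begin{theorem}\label{thm:lower}
Let $p\ge2$ and let $C_0$ be large.

(a) (Optimality) If $\delta>0$, there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\beta'}\ \sup_{\cP(1)}P(\|\beta'-\beta\|^2\ge cr_n)>0,
\]
where the infimum is over all estimators. This remains true if $S$ and the distribution of $X$ are known.

(b) (Loss of identifiability) If $\delta<0$, or if $\delta=0$ and $\nu>1$, then $\cP$ contains two models with the same distribution of $(X,Y)$, one with $S=\emptyset$ and one with $S=\{1,2\}$.
\end{theorem}

\begin{remark}\label{rem:rates}
For $\gamma=\alpha$ and $\nu=1$ we have $\delta=2\tau-\alpha$, and the minimax rate is
\[
r_n=n^{-(2\tau-1)(2\tau-\alpha)/(4\tau^2-\alpha)}.
\]
The rate for one predictor has $4\tau^2-\alpha^2$ in the denominator and is strictly faster. For $\gamma=\nu=\alpha$ we get $r_n=n^{-(2\tau-1)/(2\tau+\alpha)}$, and Lian's own estimator attains it with $K\asymp n^{1/(2\tau+\alpha)}$.
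\end{remark}

\begin{remark}
Lian's tuning conditions are $K^{5\alpha+3}=o(n)$, $n=O(K^{3\alpha+2\tau+2})$, $K^{3\alpha+3}/n=o(\lambda^2)$ and $\lambda^2=o(K^{-2\alpha})$. The middle two give $K^{1-2\tau}=o(\lambda^2)$. Hence (t1) and (t3) hold with $\gamma=\alpha$, $\nu=1$, and Theorem \ref{thm:main} contains his Theorem 1.
\end{remark}

\textbf{An illustration.} The following predictors explain the rate and yield the lower bounds. Let $\delta>0$. For an integer $N\ge1$, put $M=\lceil N^{\delta/(2\tau-1)}\rceil\le N$, $\varrho=\min(\delta,1)$ and
\[
\ell_k=k^{-\alpha}+k^{-\nu}(k/N)^\varrho I(k\le4N).
\]
Let $X_j=\sum_k\xi_{jk}\phi_k$, where $\phi_1=1$ and $\phi_{k+1}(t)=\pm\sqrt2\cos(k\pi t)$. Call all scores other than $\xi_{1,M+1},\ldots,\xi_{1,2M}$ free. The free scores are independent, with $\xi_{jk}\sim N(0,\ell_k)$, except that $\xi_{1k}$ has variance $(2+2^\alpha)\ell_k$ for $k\le M$. The remaining scores are
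\begin{equation}\label{eqn:design}
\xi_{1,M+i}=\sum_{l=1}^\infty l^{-\tau}\xi_{2,lM+i}+N^{-\gamma/2}G_i,\qquad1\le i\le M.
\end{equation}
The vector $G$ is independent of the free scores and has mean zero and identity covariance. In the \emph{Gaussian design} it is standard normal. In the \emph{rare-event design},
\[
G=G^0-\bar G^0\one+M^{-1/2}\zeta\one,
\]
where $G^0$ is standard normal and $\bar G^0$ is the average of its entries. The variable $\zeta$ is independent of $G^0$, takes each of the values $\pm N^\gamma$ with probability $N^{-2\gamma}/2$, and is otherwise zero. In both designs $a_0=0$ and $\epsilon\sim N(0,1)$.

Let $\beta^*=(\phi_1,\phi_1,0,\ldots,0)$. For $\omega\in\{-1,1\}^M$, let
\[
v_\omega=(2M)^{-\tau}\sum_{i=1}^M\omega_i\Big(\phi_{M+i},\ -\sum_{l=1}^\infty l^{-\tau}\phi_{lM+i},\ 0,\ldots,0\Big).
\]
The first two components of $v_\omega$ each have squared norm at least $M(2M)^{-2\tau}\asymp N^{-\delta}$. Their effects on the response nearly cancel:
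\begin{equation}\label{eqn:cancel}
\ip X{v_\omega}=\vartheta\,\omega^\top G,\qquad\vartheta=(2M)^{-\tau}N^{-\gamma/2},\qquad M\vartheta^2\asymp N^{-\gamma-\delta}.
\end{equation}
So coefficients with index near $M$ are as poorly determined as (a3) allows at the larger index $N$. The first few multiples of $M$ scores do not reveal this, because the cancellation requires the remote terms of (\ref{eqn:design}).

\begin{proposition}\label{prop:design}
Let $\delta>0$, $p\ge2$ and let $C_0$ be large. For every $N$ the signs of the $\phi_k$ can be chosen so that both designs, with any of the slopes $0$, $\beta^*$, $v_\omega$ and $\beta^*+v_\omega$, belong to $\cP$.
\end{proposition}

The Gaussian design produces the second term in $e_\theta$, and the rare-event design produces the term $2\gamma$. The example also explains the taper. One needs $K$ components to absorb the remote scores, but can afford the variance of only $m$ of them. Plain truncation pays for all $K$.

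\begin{proposition}\label{prop:plain}
Let $\delta>0$, $p\ge2$ and let $C_0$ be large. Under (t1) and (t3), there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \sup_{\cP(1)}P\big\{\|\hat\beta-\beta\|^2\ge c(K^{\gamma+1}/n+K^{-\delta})\big\}>0.
\]
\end{proposition}

Within (t1) and (t3), plain truncation therefore cannot improve on $n^{-\delta/(\gamma+\delta+1)}$. This is polynomially slower than $r_n$ when $\nu<\gamma<\delta+1$, which includes $\gamma=\alpha$, $\nu=1$. For example, take $\gamma=\alpha=2$, $\nu=1$ and $\tau=3$. The exponent is $5/8$ for one predictor, $10/17$ for the minimax rate with several predictors, and $4/7$ for plain truncation.

\subsection{Inferences on Weak Predictors}
We now let the nonzero coefficients shrink with $n$. The quantity $\|\bar b_j\|^2$ overestimates $\|\beta_j\|^2$ because of the variance of $\bar b_j$, and subtracting this variance allows weaker signals to be seen. The device is standard in nonparametric testing \citep{ingster03}; see \cite{hilgert13} for tests with a single functional predictor. Here it is applied in the presence of unknown coefficients for the other, nearly collinear, predictors.

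Let $T_j$ consist of the rows of $T$ that belong to predictor $j$. For a threshold $h_n$, define
\[
\hat\sigma^2=Q(\bar b),\qquad U_j=\|\bar b_j\|^2-\hat\sigma^2\|T_j\|_\HS^2,\qquad\hat S=\{j:U_j>h_n\},
\]
where $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. These quantities come from a single ridge regression.

\begin{theorem}\label{thm:select}
Let $\delta>0$.

(a) (Sufficiency) Assume (t2) with $K\asymp n^{1/e_{1/2}}$, and let $h_n/s_n\to\infty$. Uniformly over $\cP$,
\[
P\big(\{j:\|\beta_j\|^2\ge2h_n\}\subseteq\hat S\subseteq S\big)\to1.
\]

(b) (Necessity) Let $p\ge2$ and let $C_0$ be large. If $\mu_n^2=O(s_n)$, then
\[
\liminf_{n\to\infty}\ \inf_{S'}\ \sup_{\cP(\mu_n)}P(S'\ne S)>0,
\]
where the infimum is over all selection rules.
\end{theorem}

Part (b) applies along subsequences as well. Taking $h_n=\mu_n^2/2$ in (a), we see that uniformly consistent selection over $\cP(\mu_n)$ is possible if and only if $\mu_n^2/s_n\to\infty$. When $e_1>2\gamma$, as in both cases of Remark \ref{rem:lian}, we have $s_n=o(r_n)$. A predictor can then be selected even though its coefficient is much smaller than the best possible estimation error.

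\subsection{Tuning Parameter Selection}
The weights in (t2) involve four exponents. Three of them describe the predictors, which are observed, so we can optimize over linear estimators for the design at hand, as in optimal recovery \citep{donoho94}. The remaining exponent is chosen by the method of \cite{lepski90}.

For $f\in\cH$, let $\bX f=(\ip{X_i-\bar X}{f})_{i\le n}$. Let $\hat\Pi_Lf$ have components $\sum_{k>L}\ip{f_j}{\hat\phi_{jk}}\hat\phi_{jk}$. For $t$ in the grid $\{i/\log n:1\le i\le(\log n)^2\}$, put
\[
\cB_t=\Big\{f\in\cH:\ \|\hat\Pi_Lf\|^2\le\frac{\log n}{\log(L+2)}(L+2)^{1-2t}+\frac{\log n}n\ \text{ for }0\le L\le n\Big\}.
\]
Among the linear maps $F$ from $\mathbb R^n$ to the $pn$-dimensional space $\ker\hat\Pi_n$, let $F_t$ minimize the strictly convex function
\begin{equation}\label{eqn:V}
\sup_{f\in\cB_t}\|F\bX f-f\|^2+\|F\|_\HS^2+(\log n)^3\|F\|^2,
\end{equation}
where $\|F\|$ is the operator norm. Let $V_t$ be the minimum value, and let $\hat v=1+\|y\|^2/n$. Define $\hat t$ as the largest grid point $t$ such that
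\[
\|F_ty-F_uy\|^2\le8\hat vV_u\quad\text{for all grid points }u\le t.
\]
The estimator $\check\beta=F_{\hat t}\,y$ uses none of $\alpha,\tau,\gamma,\nu,C_0$ and $\sigma$.

\begin{theorem}\label{thm:adapt}
For every class $\cP$ with $\delta>0$, we have $\|\check\beta-\beta\|^2=O_p(r_n)$ uniformly over $\cP$. Moreover, $\{j:\|\check\beta_j\|>1/\log n\}=S$ with probability tending to one, uniformly over $\cP(2/\log n)$.
\end{theorem}

Together with Theorem \ref{thm:lower}, this shows that $r_n$ is also the minimax rate over the whole of $\cP$, with no condition on signal strength.

\section{Concluding Remarks}
Under Lian's conditions, passing from one functional predictor to two changes the minimax exponent. We have found that exponent, the corresponding selection threshold, and the way both deteriorate as the collinearity increases.

Several questions remain. We have kept $p$ fixed and the curves fully observed, and we have not treated the boundary case $\delta=0$, $\nu=1$. Theorem \ref{thm:main} concerns the global minimizer of a nonconvex criterion. The rule in Section 2.3 uses the exponents of the class. The procedure in Section 2.4 does not, but we make no claim that it can be computed efficiently. The numerical performance of these methods has not been studied here.

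\section*{Appendix}
The constants $c,C>0$ may change from line to line. They depend only on $p$, $a$, $C_0$, the exponents and the constants implicit in the tuning conditions. All stochastic orders are uniform over the class under discussion. Define $\Pi_L$ like $\hat\Pi_L$, with $\phi_{jk}$ in place of $\hat\phi_{jk}$. Write $\|u\|_A^2=u^\top Au$, and let $\epsilon$ also denote the vector of errors. We often use the identity $\gamma+\delta=2\tau-1+\nu$.

Let $\Delta=\|\hat\Gamma-\Gamma\|_\HS$. By (a1), $E\|X\|^4\le C$, so $\Delta=O_p(n^{-1/2})$. Weyl's inequality gives $|\hat\lambda_{jk}-\lambda_{jk}|\le\Delta$. We have $\ip{\Gamma f}f\le p\sum_j\ip{\Gamma_jf_j}{f_j}$, and likewise for $\hat\Gamma$. Hence (a4) gives, for $L\ge1$,
\begin{equation}\label{eqn:tailvar}
\begin{split}
\ip{\Gamma\Pi_Lf}{\Pi_Lf}&\le CL^{-\nu}\|\Pi_Lf\|^2,\\
\ip{\hat\Gamma\hat\Pi_Lf}{\hat\Pi_Lf}&\le C(L^{-\nu}+\Delta)\|\hat\Pi_Lf\|^2.
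\end{split}
\end{equation}
For a symmetric matrix $(g_{il})$, the variance of $\sum g_{il}\epsilon_i\epsilon_l$ is $2\sigma^4\sum_{i\ne l}g_{il}^2+Var(\epsilon_1^2)\sum_ig_{ii}^2$. So, conditionally on the curves, any linear map $F$ that depends only on them satisfies
\begin{equation}\label{eqn:quad}
E\|F\epsilon\|^2=\sigma^2\|F\|_\HS^2,\qquad Var(\|F\epsilon\|^2)\le C\|F\|^2\|F\|_\HS^2.
\end{equation}

Three lemmas prepare the upper bounds. The first compares the two bases without estimating any individual eigenfunction.

\begin{lemma}\label{lem:basis}
Let $f_j=\sum_{k\le L}u_{jk}\phi_{jk}$ and $g_j=\sum_{k\le L}u_{jk}\hat\phi_{jk}$. Then
\[
\|\hat\Pi_{2L}f\|^2+\|\Pi_{2L}g\|^2\le C\Delta^2\sum_j\sum_{k\le L}k^{2\alpha}u_{jk}^2.
\]
Consequently, for a constant $C_1$ and all $L\ge0$,
\begin{equation}\label{eqn:tail}
\|\hat\Pi_L\beta\|^2\le C_1\{(L+2)^{1-2\tau}+\Delta^2\}.
\end{equation}
\end{lemma}
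\textit{Proof.} Fix $j$, put $\mathcal E=\hat\Gamma_j-\Gamma_j$, and drop $j$ from the notation. For $k\le L$ and $l>2L$, summing the gaps in (a2) gives $\lambda_k-\lambda_l\ge\lambda_k-\lambda_{2k}\ge2c_0k^{-\alpha}$ for a constant $c_0>0$.

First consider the indices $k$ with $\Delta\le c_0k^{-\alpha}$. For these, $\lambda_k-\hat\lambda_l\ge c_0k^{-\alpha}$. The identity $(\hat\lambda_l-\lambda_k)\ip{\phi_k}{\hat\phi_l}=\ip{\mathcal E\phi_k}{\hat\phi_l}$ then gives $\|\hat\Pi_{2L}\phi_k\|\le c_0^{-1}k^\alpha\|\mathcal E\phi_k\|$. Since $\sum_k\|\mathcal E\phi_k\|^2\le\Delta^2$, the Cauchy--Schwarz inequality bounds the contribution of these indices to $\|\hat\Pi_{2L}f\|$ by $c_0^{-1}\Delta(\sum k^{2\alpha}u_k^2)^{1/2}$. The other indices satisfy $u_k^2\le c_0^{-2}\Delta^2k^{2\alpha}u_k^2$, so their contribution has the same bound. For $g$, exchange the two bases and use $\hat\lambda_k-\lambda_l\ge c_0k^{-\alpha}$.

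For (\ref{eqn:tail}), let $L'=\lfloor L/2\rfloor$. Then
\[
\|\hat\Pi_L\beta\|\le\|\Pi_{L'}\beta\|+\|\hat\Pi_{2L'}(\beta-\Pi_{L'}\beta)\|.
\]
The first term is at most $C(L+2)^{1/2-\tau}$. The second is at most $C\Delta$, because $\sum_kk^{2\alpha-2\tau}<\infty$. $\Box$

\begin{lemma}\label{lem:A}
Under (t1) or (t2), $A$ is invertible with probability tending to one, and
\[
\|A\|=O_p(1),\qquad\|A^{-1}\|=O_p(K^\gamma),\qquad tr(A^{-1})=O_p(mK^\gamma).
\]
Under (t1), $\|A^{-1}\|\le CK^\gamma$ with probability tending to one. The same statements hold for the submatrix of $A$ belonging to any set of predictors.
\end{lemma}
\textit{Proof.} For $g\in\cH$, apply (a3) to $g-\Pi_{2L}g$ and (\ref{eqn:tailvar}) to $\Pi_{2L}g$. Since $\gamma\ge\nu$, we obtain
\[
cL^{-\gamma}\|g\|^2\le\ip{\Gamma g}g+L^{-\nu}\|\Pi_{2L}g\|^2.
\]
Take $g_j=\sum_{k\le K}u_{jk}\hat\phi_{jk}$, so that $\ip{\hat\Gamma g}g=\|\hat Zu\|^2/n$. For $L\le K$, split this sum at $L$ and apply Lemma \ref{lem:basis} to the first part. This gives
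\begin{equation}\label{eqn:coercive}
\begin{split}
c_1L^{-\gamma}\|u\|^2\le{}&\frac{\|\hat Zu\|^2}n+\Delta\|u\|^2+L^{-\nu}\sum_j\sum_{k>L}u_{jk}^2\\
&+L^{-\nu}\Delta^2\sum_j\sum_{k\le L}k^{2\alpha}u_{jk}^2.
\end{split}
\end{equation}

Under (t1), take $L=K$. The third term vanishes, and $\Delta+K^{2\alpha-\nu}\Delta^2=o_p(K^{-\gamma})$. Hence $A\ge c_1K^{-\gamma}I/2$ with probability tending to one, which gives the claims about $A^{-1}$.

Under (t2) we may assume $\gamma>\nu$, so that $m=o(K)$. Fix $H$ and work on the event $\Delta\le Hn^{-1/2}$. Since $K^{2\gamma}=O(n)$, there is $\kappa\in(0,1)$, depending on $H$, such that $L=\lfloor\kappa K\rfloor$ satisfies $\Delta\le c_1L^{-\gamma}/2$. For large $n$ we have $L\ge m$, so $w_k\ge\kappa^{2\tau}K^{-\nu}$ for $k>L$. The third term of (\ref{eqn:coercive}) is then at most $C_Hu^\top Wu$. For the fourth, note that
\[
k^{2\alpha}\le m^{2\alpha}(1+K^\gamma w_k),\qquad L^{-\nu}\Delta^2m^{2\alpha}\le C_HK^{\delta-\nu}/n=o(K^{-\gamma}).
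\]
Here we used $m^{2\alpha}\le m^{2\tau-1}\le CK^\delta$ and $K^{\gamma+\delta}=O(n)$. So the fourth term is at most $o(1)(K^{-\gamma}\|u\|^2+u^\top Wu)$. It follows that $A\ge c_HK^{-\gamma}I$ for large $n$. As also $A\ge W$, we have $2A\ge c_HK^{-\gamma}I+W$, and
\[
tr(A^{-1})\le2pK^\gamma\Big\{m/c_H+\sum_{k>m}(m/k)^{2\alpha}\Big\}\le C_HmK^\gamma.
\]
The excluded event has arbitrarily small probability when $H$ is large.

Finally, $(K/m)^{2\alpha}\le(K/m)^{2\tau-1}\le K^{\gamma-\nu}$, so $w_k\le2K^{-\nu}$ and $\|A\|\le\|\hat\Gamma\|+2$. All these matrix inequalities pass to principal submatrices. $\Box$

\begin{lemma}\label{lem:bias}
Assume (t1) or (t2), and let $A$ be invertible. For $f\in\cH$, put $b(f)=(\ip{f_j}{\hat\phi_{jk}})_{j\le p,\,k\le K}$ and
\[
B(f)^2=\|\bX\hat\Pi_Kf\|^2/n+b(f)^\top Wb(f).
\]
Then $TT^\top\le A^{-1}/n$ and $\|T\bX f-b(f)\|_A\le B(f)$. If $\|\hat\Pi_Lf\|^2\le RL^{1-2\tau}$ for $m\le L\le K$, then
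\[
B(f)^2\le CR(1+K^\nu\Delta)K^{-\gamma-\delta}.
\]
\end{lemma}
\textit{Proof.} The first claim follows from $\hat Z^\top\hat Z/n\le A$. Put $d=T\bX f-b(f)$. Since $\bX f=\hat Zb(f)+\bX\hat\Pi_Kf$, the Cauchy--Schwarz inequality gives
\[
\|d\|_A^2=(\hat Zd)^\top\bX\hat\Pi_Kf/n-d^\top Wb(f)\le\|d\|_AB(f).
\]
The first term of $B(f)^2$ has the stated bound by (\ref{eqn:tailvar}). For the second, cover $(m,K]$ by the blocks $(L_i,2L_i]$ with $L_i=2^im<K$, $i\ge0$. Then
\begin{align*}
b(f)^\top Wb(f)&\le CR\sum_i\big\{K^{-\gamma}(L_i/m)^{2\alpha}+K^{-\nu}(L_i/K)^{2\tau}\big\}L_i^{1-2\tau}\\
&\le CR\,(K^{-\gamma}m^{1-2\tau}+K^{1-\nu-2\tau})\le CRK^{-\gamma-\delta},
\end{align*}
where we used $2\alpha<2\tau-1$ and $\sum_iL_i\le2K$. $\Box$\\

We record some consequences, which hold uniformly over $\cP$. Let $b^0=b(\beta)$ and $B=B(\beta)$. Since $y=\bX\beta+\epsilon-\bar\epsilon\one$ and $T\one=0$,
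\begin{equation}\label{eqn:decomp}
\bar b=b^0+d+T\epsilon,\qquad\|d\|_A\le B,
\end{equation}
where $d$ does not depend on the errors. By (\ref{eqn:tail}), Lemma \ref{lem:bias} applies to $\beta$ with $R=C(1+K^{2\tau-1}\Delta^2)$. Also $K^\nu\Delta=O_p(1)$. Together with Lemma \ref{lem:A}, this gives
\begin{equation}\label{eqn:orders}
\begin{aligned}
B^2&=O_p(K^{-\gamma-\delta}+1/n),&\quad\|d\|^2&=O_p(K^{-\delta}+K^\gamma/n),\\
\|T\|^2&=O_p(K^\gamma/n),&\quad\|T\|_\HS^2&=O_p(mK^\gamma/n).
\end{aligned}
\end{equation}
The conditional mean of $\|T\epsilon\|_A^2$ is $\sigma^2tr(ATT^\top)\le\sigma^2pK/n$. Therefore
\begin{equation}\label{eqn:D}
D^2:=\|\bar b-b^0\|_A^2=O_p(K/n+K^{-\gamma-\delta}).
\end{equation}

\textbf{Proof of Theorem \ref{thm:main}.} We begin with (b), comparing the global minimizer with the oracle as is done for scalar predictors in \cite{kim08}. The penalty is constant on $[a\lambda,\infty)$ and satisfies $\lambda\min(x,\lambda)\le p_\lambda(x)\le(a+1)\lambda^2/2$. Also
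\begin{equation}\label{eqn:Q}
Q(b)=Q(\bar b)+\|b-\bar b\|_A^2.
\end{equation}
By (\ref{eqn:D}) and (t3), $D=o_p(\lambda)$. Since $b^0_j=0$ for $j\notin S$, we have $\|\tilde b-\bar b\|_A\le D$. For any global minimizer $\hat b$, the inequality $J(\hat b)\le J(b^0)$ gives $\|\hat b-\bar b\|_A^2\le D^2+C\lambda^2$. By Lemma \ref{lem:A},
\[
\|\hat b-b^0\|^2+\|\tilde b-b^0\|^2=O_p(K^\gamma\lambda^2)=o_p(1).
\]
For $j\in S$, (\ref{eqn:tail}) gives $\|b^0_j\|\ge\mu-o_p(1)$. So, with probability tending to one, both $\|\hat b_j\|$ and $\|\tilde b_j\|$ exceed $\mu/2>a\lambda$, and their penalties are equal.

Let $x^2=\sum_{j\notin S}\|\hat b_j\|^2$. The gradient of $Q$ at $\tilde b$ is $2A(\tilde b-\bar b)$. It vanishes on the blocks in $S$ and has norm at most $2\|A\|^{1/2}D$. By convexity, $Q(\hat b)-Q(\tilde b)\ge-2\|A\|^{1/2}Dx$. By (\ref{eqn:Q}), this difference is also at least $-D^2$. Thus
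\[
0\ge J(\hat b)-J(\tilde b)\ge\min(\lambda x,\lambda^2)-\min(2\|A\|^{1/2}Dx,D^2).
\]
With probability tending to one, $\lambda>\max(1,2\|A\|^{1/2})D$, which forces $x=0$. Then $Q(\hat b)\le Q(\tilde b)$, and strict convexity gives $\hat b=\tilde b$. This proves (b).

For (a), apply (\ref{eqn:quad}), (\ref{eqn:decomp}) and (\ref{eqn:orders}) to the model containing only the predictors in $S$. This gives $\|\tilde b-b^0\|^2=O_p(K^{-\delta}+mK^\gamma/n)$. Now
\[
\|\hat\beta-\beta\|^2=\|\hat b-b^0\|^2+\|\hat\Pi_K\beta\|^2,
\]
and the last term is $O_p(K^{-\delta}+1/n)$ by (\ref{eqn:tail}), since $\delta\le2\tau-1$. Finally, under (t2) with $K\asymp n^{1/e_\theta}$, the definition of $e_\theta$ gives
\begin{equation}\label{eqn:balance}
m^\theta K^\gamma/n\le CK^{-\delta}\asymp n^{-\delta/e_\theta}.
\end{equation}
Taking $\theta=1$ completes the proof. $\Box$\\

\textbf{Proof of Proposition \ref{prop:design}.} The constants in this proof depend only on the exponents. The sequence $\ell_k-k^{-\alpha}$ is nonincreasing, because $\varrho\le\nu$. Hence
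\[
\ell_k-\ell_{k+1}\ge(2k)^{-\alpha-1},\qquad k^{-\alpha}\le\ell_k\le5k^{-\nu}.
\]
Moreover, $\sum_k\ell_k\le\sum_kk^{-\alpha}+N^{-\varrho}\sum_{k\le4N}k^{\varrho-1}\le C$.

The progressions $\{lM+i:l\ge1\}$, $1\le i\le M$, are disjoint. So the scores of each predictor are uncorrelated, and the $\phi_k$ are its eigenfunctions. The variance of $\xi_{1,M+i}$ is
\[
\lambda_{1,M+i}=\sum_ll^{-2\tau}\ell_{lM+i}+N^{-\gamma}\in[\ell_{M+i},\,(2+2^\alpha)\ell_{M+i}].
\]
The upper bound uses $\sum_ll^{-2\tau}<2$ and $N^{-\gamma}\le M^{-\alpha}\le2^\alpha\ell_{M+i}$. The formula gives $\lambda_{1k}-\lambda_{1,k+1}\ge\ell_k-\ell_{k+1}$ for $M<k<2M$, and the two bounds give the same inequality for $k=M$ and $k=2M$. For all other $j$ and $k$ it is immediate. This proves the gap condition and (a4). The coefficient bound in (a2) holds because $(2lM)^{-\tau}\le(lM+i)^{-\tau}$.

For (a1), note that $Var\{X_j(t)\}\le2\sum_k\lambda_{jk}\le C$. This suffices for Gaussian curves. In the rare-event design, $X_1$ is the sum of a Gaussian process and the independent term $N^{-\gamma/2}\zeta\psi$, where $\psi=M^{-1/2}\sum_{i\le M}\phi_{M+i}$. Since $E\zeta^4=N^{2\gamma}$, the integrated fourth moment of this term is $\int\psi^4$. The average of $\int\psi^4$ over all choices of signs is at most $12$, so some choice gives $\int\psi^4\le12$.

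It remains to check (a3). Let $u=(u_{jk})_{j\le p,\,k\le L}$. Put $u'_{2,lM+i}=u_{2,lM+i}+l^{-\tau}u_{1,M+i}$ whenever $l\ge1$ and $lM+i\le L$, and let $u'$ agree with $u$ elsewhere. Then $\|u\|\le3\|u'\|$. Substituting (\ref{eqn:design}), we find
\[
u^\top\Lambda_Lu=\sum_{\xi_{jk}\text{ free},\ k\le L}\lambda_{jk}(u'_{jk})^2+\sum_{i\le M,\ M+i\le L}R_i\,(u'_{1,M+i})^2,
\]
where
\[
R_i=N^{-\gamma}+\sum_{l:\,lM+i>L}l^{-2\tau}\ell_{lM+i}.
\]
In the first sum $\lambda_{jk}\ge L^{-\alpha}\ge L^{-\gamma}$. So it suffices to show that $R_i\ge cL^{-\gamma}$ when $L>M$. This is clear if $L\ge N$. If $M<L<N$, let $q=\lceil L/M\rceil\le2L/M$. For $q\le l<2q$ we have $L<lM+i\le4L\le4N$. These $q$ terms give
\[
R_i\ge c(M/L)^{2\tau-1}L^{-\nu}(L/N)^\varrho\ge cL^{-\gamma}(N/L)^{\delta-\varrho}\ge cL^{-\gamma}.\qquad\Box
\]

\textbf{Proof of Theorem \ref{thm:lower}.} For (a), suppose first that $e_1=2\gamma$. Use the rare-event design with $N=\lceil n^{1/(2\gamma)}\rceil$, and let $v=v_\omega$ with $\omega=\one$. By (\ref{eqn:cancel}), $\ip Xv=\vartheta\sqrt M\zeta$. Generate samples with slopes $\beta^*$ and $\beta^*+v$ from the same curves and errors. They coincide when all $n$ copies of $\zeta$ vanish, an event whose probability $(1-N^{-2\gamma})^n$ is bounded away from zero. On that event any estimator is at distance at least $\|v\|/2$ from one of the two slopes. Since $\|v\|^2\ge cN^{-\delta}\asymp r_n$, the claim follows.

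Suppose next that $e_1>2\gamma$. Use the Gaussian design with $N=\lceil Hn^{1/e_1}\rceil$ for a constant $H$. By (\ref{eqn:cancel}), $n\vartheta^2\le CnN^{-e_1}\le CH^{-e_1}$. The Varshamov--Gilbert bound \citep[Lemma 2.9]{tsybakov09} provides, for $M\ge8$, at least $2^{M/8}$ sign vectors at pairwise Hamming distance at least $M/8$. The corresponding slopes $\beta^*+v_\omega$ have pairwise squared distances at least $cN^{-\delta}$. The Kullback--Leibler divergence between two of the sample distributions is $n\vartheta^2\|\omega-\omega'\|^2/2\le2nM\vartheta^2$. By Fano's inequality, any rule for identifying $\omega$ has maximal error probability at least
\[
1-\frac{2nM\vartheta^2+\log2}{(M/8)\log2}.
\]
Since $M\to\infty$, this eventually exceeds $1/2$ if $H$ is large. Apply it to the rule that picks the slope nearest to a given estimator. This proves (a). In both cases all the models used share the distribution of $X$, belong to $\cP(1)$, and have $S=\{1,2\}$.

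For (b), the hypothesis allows us to choose $\nu'\in[\nu,\alpha]$ with $\nu'>1$ and $2\tau-1+\nu'\le\gamma$. Use the same construction with $M=1$ and $\ell_k=k^{-\nu'}$, and delete the term containing $G$ from (\ref{eqn:design}). Conditions (a1), (a2) and (a4) are checked as in Proposition \ref{prop:design}. So is (a3), because now
\[
R_1=\sum_{l\ge L}l^{-2\tau}(l+1)^{-\nu'}\ge cL^{1-2\tau-\nu'}\ge cL^{-\gamma}.
\]
Here $\ip X{v_\omega}=0$ almost surely, so the slopes $0$ and $v_\omega$ give the same distribution. $\Box$\\

\textbf{Proof of Theorem \ref{thm:select}.} For (a), equation (\ref{eqn:Q}) gives $\hat\sigma^2=Q(b^0)-D^2$, and
\[
Q(b^0)=\|\bX\hat\Pi_K\beta+\epsilon-\bar\epsilon\one\|^2/n+(b^0)^\top Wb^0=\sigma^2+O_p(n^{-1/2}+B+B^2).
\]
We have $K^2=O(n)$ and $\gamma+\delta>1$. So (\ref{eqn:orders}) and (\ref{eqn:D}) give $\hat\sigma^2-\sigma^2=O_p(K^{-1/2})=O_p(m^{-1/2})$. By (\ref{eqn:quad}), (\ref{eqn:orders}) and (\ref{eqn:balance}) with $\theta=1/2$,
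\[
\|T_j\epsilon\|^2-\hat\sigma^2\|T_j\|_\HS^2=O_p(\sqrt mK^\gamma/n)=O_p(s_n).
\]
Let $z_j=b^0_j+d_j$, which does not depend on the errors. Then
\[
\big|\|z_j\|-\|\beta_j\|\big|\le\|d\|+\|\hat\Pi_K\beta\|=O_p(s_n^{1/2}).
\]
Also $z_j^\top T_j\epsilon$ has conditional mean zero and conditional variance at most $\sigma^2\|z_j\|^2\|T\|^2$, where $\|T\|^2=O_p(s_n)$. Expanding $\|\bar b_j\|^2=\|z_j+T_j\epsilon\|^2$ yields
\[
U_j=\|\beta_j\|^2+O_p(\|\beta_j\|s_n^{1/2}+s_n).
\]
Thus $U_j=o_p(h_n)$ if $\beta_j=0$, and $U_j=\|\beta_j\|^2\{1+o_p(1)\}$ if $\|\beta_j\|^2\ge2h_n$. This proves (a).

For (b), take $N=\lceil\kappa n^{1/e_{1/2}}\rceil$. If the constant $\kappa>0$ is small enough, then $M(2M)^{-2\tau}\ge\mu_n^2$ for large $n$. The models with slopes $0$ and $v_\omega$ then belong to $\cP(\mu_n)$ and have different supports. If $e_{1/2}=2\gamma$, use the rare-event design and $\omega=\one$. As before, the two samples can be made to coincide with probability $(1-N^{-2\gamma})^n\to\exp(-\kappa^{-2\gamma})>0$, which proves the claim.

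If $e_{1/2}>2\gamma$, use the Gaussian design and the mixture method of \cite{ingster03}. Let $P_0$ correspond to the slope $0$. For one observation, the likelihood ratio of the slope $v_\omega$ is
\[
\mathcal L_\omega=\exp\{Y\vartheta\omega^\top G-(\vartheta\omega^\top G)^2/2\}.
\]
Put $x=\vartheta^2\omega^\top\omega'$ and $z=M\vartheta^2$, so that $|x|\le z\to0$. The product $\vartheta^2(\omega^\top G)(\omega'^\top G)$ is distributed as $\{(z+x)g_1^2-(z-x)g_2^2\}/2$, with $g_1,g_2$ independent and standard normal. Integrating first over $Y$, we get for large $n$
\begin{align*}
E_0(\mathcal L_\omega\mathcal L_{\omega'})&=E\exp\{\vartheta^2(\omega^\top G)(\omega'^\top G)\}\\
&=\{(1-x)^2-z^2\}^{-1/2}\le\exp(x+Cz^2).
\end{align*}
Let $P_1$ be the uniform mixture over $\omega$ of the sample distributions. Raise the last bound to the power $n$, average over $\omega$ and $\omega'$, and use $\cosh t\le e^{t^2/2}$. This gives
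\[
E_0(dP_1/dP_0)^2\le\exp(n^2M\vartheta^4/2+CnM^2\vartheta^4).
\]
The right side is bounded by a constant $C_\kappa$, because $M\le n$ and $n^2M\vartheta^4\asymp(nN^{-e_{1/2}})^2=O(1)$. For any rule $S'$, the Cauchy--Schwarz inequality gives $P_1(S'\ne\emptyset)^2\le C_\kappa P_0(S'\ne\emptyset)$. Hence $P_0(S'\ne\emptyset)+P_1(S'=\emptyset)$ is bounded away from zero. $\Box$\\

\textbf{Proof of Theorem \ref{thm:adapt}.} Let $t_n$ be the largest grid point not exceeding $\tau-C_1/\log n$, with $C_1$ from (\ref{eqn:tail}). For large $n$ it exists and satisfies $\tau-t_n\le(C_1+1)/\log n$. With $x=\log(L+2)/\log n$,
\[
x^{-1}(L+2)^{1-2t_n}\ge x^{-1}e^{2C_1x}(L+2)^{1-2\tau}\ge C_1(L+2)^{1-2\tau}.
\]
Also $C_1\Delta^2\le(\log n)/n$ with probability tending to one. On that event, (\ref{eqn:tail}) shows that $\beta\in\cB_{t_n}\subseteq\cB_u$ for all $u\le t_n$.

We next bound $V_{t_n}$. Take $T$ from (t2) with $K=\lceil n^{1/e_1}\rceil$, and regard it as a map into $\ker\hat\Pi_n$. For $m\le L\le K$ we have $\log(L+2)\asymp\log n$ and $(L+2)^{2(\tau-t_n)}\le C$. Furthermore $(\log n)/n=o(K^{1-2\tau})$, since $K^{2\tau-1}=K^{\gamma+\delta-\nu}=O(n/K)$. So every $f\in\cB_{t_n}$ satisfies $\|\hat\Pi_Lf\|^2\le CL^{1-2\tau}$ for $m\le L\le K$. Lemmas \ref{lem:A} and \ref{lem:bias} give
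\[
\sup_{f\in\cB_{t_n}}\|T\bX f-f\|^2\le\sup_{f\in\cB_{t_n}}\big\{\|A^{-1}\|B(f)^2+\|\hat\Pi_Kf\|^2\big\}=O_p(K^{-\delta}).
\]
By (\ref{eqn:orders}), the other two terms of (\ref{eqn:V}) are $O_p[\{m+(\log n)^3\}K^\gamma/n]$. Since $m$ grows like a power of $n$, (\ref{eqn:balance}) gives $V_{t_n}=O_p(r_n)$.

Each $F_u$ depends only on the curves, and composing it with the centering matrix increases neither of its norms. By (\ref{eqn:quad}) and Chebyshev's inequality, the bound
\[
\|F_u(\epsilon-\bar\epsilon\one)\|^2\le(\sigma^2+1/2)\|F_u\|_\HS^2+(\log n)^3\|F_u\|^2
\]
fails with probability at most $C(\log n)^{-3}$. It therefore holds at all grid points with probability tending to one. Since $E(Y-EY)^4\le C$, we have $\hat v=1+Var(Y)+o_p(1)$. So $\max(1,\sigma^2+1/2)\le\hat v\le C$ with probability tending to one.

On the intersection of these events, $\|F_uy-\beta\|^2\le2\hat vV_u$ for all $u\le t_n$. As $V_u$ is nonincreasing in $u$, this implies $\|F_{t_n}y-F_uy\|^2\le8\hat vV_u$ for $u\le t_n$. Hence $\hat t\ge t_n$, and
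\[
\|\check\beta-\beta\|\le\|F_{\hat t}\,y-F_{t_n}y\|+\|F_{t_n}y-\beta\|\le(18\hat vV_{t_n})^{1/2}=O_p(r_n^{1/2}).
\]
The selection claim follows from $r_n^{1/2}\log n\to0$. $\Box$\\

\textbf{Proof of Proposition \ref{prop:plain}.} We use models in $\cP(1)$ with $S=\{1,2\}$. By Theorem \ref{thm:main}(b) it suffices to consider the oracle estimator. So we may take $p=2$, $W=0$ and $\hat b=Ty$. It is enough to obtain the two terms separately.

For the term $K^{-\delta}$, use the Gaussian design with $N=HK$, where $H$ is a fixed integer. Let $v=v_\omega$ with $\omega=\one$. The estimates for the slopes $\beta^*$ and $\beta^*+v$, computed from the same curves and errors, differ by $T\bX v$. The variable $\ip Xv$ is normal with variance $M\vartheta^2\le N^{-\gamma}\|v\|^2$. By Lemma \ref{lem:A}, with probability tending to one,
\[
\|T\bX v\|^2\le\|A^{-1}\|\,\|\bX v\|^2/n\le CH^{-\gamma}\|v\|^2,
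\]
where $C$ does not depend on $H$. For large $H$ this is at most $\|v\|^2/4$. One of the two estimation errors is then at least $\|v\|/4$, and $\|v\|^2\ge c(HK)^{-\delta}$.

For the term $K^{\gamma+1}/n$, take $\beta=\beta^*$ and standard normal errors. Let $\xi_{2k}=k^{-\alpha/2}g_k$ and $\xi_{1k}=\xi_{2k}+k^{-\gamma/2}g_k'$, where all $g_k,g_k'$ are independent and standard normal. The covariance matrix of $(\xi_{1k},\xi_{2k})$ has determinant $k^{-\alpha-\gamma}$ and trace at most $3k^{-\alpha}$. Hence (a3) holds, and the other conditions are immediate. Let
\[
\mathcal F=\mathrm{span}\{(\phi_k,-\phi_k):K/4<k\le K/2\}.
\]
Every $f\in\mathcal F$ satisfies $\ip{\Gamma f}f\le CK^{-\gamma}\|f\|^2$ and, by Lemma \ref{lem:basis}, $\|\hat\Pi_Kf\|^2\le CK^{2\alpha}\Delta^2\|f\|^2$. By (\ref{eqn:tailvar}) and (t1), with probability tending to one, all $f\in\mathcal F$ satisfy $\|b(f)\|^2\ge\|f\|^2/2$ and
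\[
\|b(f)\|_A^2\le2\ip{\hat\Gamma f}f+2\ip{\hat\Gamma\hat\Pi_Kf}{\hat\Pi_Kf}\le CK^{-\gamma}\|f\|^2.
\]
So, for large $n$, $A$ has at least $K/5$ eigenvalues not exceeding $CK^{-\gamma}$. Given the curves, $\hat b-b^0$ is normal with covariance $A^{-1}/n$. Its coordinates along the corresponding eigenvectors are independent, with variances at least $cK^\gamma/n$. The square of a normal variable with given variance is stochastically smallest when its mean is zero. Therefore $\|\hat b-b^0\|^2$ is stochastically at least $cK^\gamma\chi^2_{\lceil K/5\rceil}/n$. It follows that $\|\hat\beta-\beta\|^2\ge cK^{\gamma+1}/n$ with probability tending to one. $\Box$

\begin{thebibliography}{99}

\bibitem[Blundell et~al.(2007)]{blundell07}
Blundell, R., Chen, X., and Kristensen, D. (2007), ``Semi-nonparametric IV estimation of shape-invariant Engel curves,'' \textit{Econometrica}, 75, 1613--1669.

\bibitem[Cardot and Johannes(2010)]{cardot10}
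Cardot, H. and Johannes, J. (2010), ``Thresholding projection estimators in functional linear models,'' \textit{Journal of Multivariate Analysis}, 101, 395--408.

\bibitem[Chen and Reiss(2011)]{chen11}
Chen, X. and Reiss, M. (2011), ``On rate optimality for ill-posed inverse problems in econometrics,'' \textit{Econometric Theory}, 27, 497--521.

\bibitem[Donoho(1994)]{donoho94}
Donoho, D.~L. (1994), ``Statistical estimation and optimal recovery,'' \textit{Annals of Statistics}, 22, 238--270.

\bibitem[Egger and Hofmann(2018)]{egger18}
Egger, H. and Hofmann, B. (2018), ``Tikhonov regularization in Hilbert scales under conditional stability assumptions,'' arXiv:1807.05807.

\bibitem[Fan and Li(2001)]{fan01}
Fan, J. and Li, R. (2001), ``Variable selection via nonconcave penalized likelihood and its oracle properties,'' \textit{Journal of the American Statistical Association}, 96, 1348--1360.

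\bibitem[Fan et~al.(2015)]{fan15}
Fan, Y., James, G.~M., and Radchenko, P. (2015), ``Functional additive regression,'' \textit{Annals of Statistics}, 43, 2296--2325.

\bibitem[Guo et~al.(2023)]{guo23}
Guo, X., Li, Y., and Hsing, T. (2023), ``Variable selection and minimax prediction in high-dimensional functional linear models,'' arXiv:2310.14419.

\bibitem[Hall and Horowitz(2007)]{hall07}
Hall, P. and Horowitz, J.~L. (2007), ``Methodology and convergence rates for functional linear regression,'' \textit{Annals of Statistics}, 35, 70--91.

\bibitem[Helin(2022)]{helin22}
Helin, T. (2022), ``Least squares approximations in linear statistical inverse learning problems,'' arXiv:2211.12121.

\bibitem[Hilgert et~al.(2013)]{hilgert13}
Hilgert, N., Mas, A., and Verzelen, N. (2013), ``Minimax adaptive tests for the functional linear model,'' \textit{Annals of Statistics}, 41, 838--869.

\bibitem[Ingster and Suslina(2003)]{ingster03}
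Ingster, Y.~I. and Suslina, I.~A. (2003), \textit{Nonparametric goodness-of-fit testing under Gaussian models}, New York: Springer.

\bibitem[Kim et~al.(2008)]{kim08}
Kim, Y., Choi, H., and Oh, H.-S. (2008), ``Smoothly clipped absolute deviation on high dimensions,'' \textit{Journal of the American Statistical Association}, 103, 1665--1673.

\bibitem[Kong et~al.(2016)]{kong16}
Kong, D., Xue, K., Yao, F., and Zhang, H.~H. (2016), ``Partially functional linear regression in high dimensions,'' \textit{Biometrika}, 103, 147--159.

\bibitem[Lepskii(1990)]{lepski90}
Lepskii, O.~V. (1990), ``On a problem of adaptive estimation in Gaussian white noise,'' \textit{Theory of Probability and Its Applications}, 35, 454--466.

\bibitem[Lian(2013)]{lian13}
Lian, H. (2013), ``Shrinkage estimation and selection for multiple functional regression,'' \textit{Statistica Sinica}, 23, 51--74; arXiv:1108.3904.

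\bibitem[Mostafaiy(2026)]{mostafaiy26}
Mostafaiy, B. (2026), ``Spectral regularization in multiple functional linear regression,'' arXiv:2612.20763.

\bibitem[Natterer(1984)]{natterer84}
Natterer, F. (1984), ``Error bounds for Tikhonov regularization in Hilbert scales,'' \textit{Applicable Analysis}, 18, 29--37.

\bibitem[Roche(2019)]{roche19}
Roche, A. (2019), ``Variable selection and estimation in multivariate functional linear regression via the Lasso,'' arXiv:1903.12414.

\bibitem[Seidman(1980)]{seidman80}
Seidman, T.~I. (1980), ``Nonconvergence results for the application of least-squares estimation to ill-posed problems,'' \textit{Journal of Optimization Theory and Applications}, 30, 535--547.

\bibitem[Tsybakov(2009)]{tsybakov09}
Tsybakov, A.~B. (2009), \textit{Introduction to nonparametric estimation}, New York: Springer.

\bibitem[Werner and Hofmann(2019)]{werner19}
Werner, F. and Hofmann, B. (2019), ``Convergence analysis of (statistical) inverse problems under conditional stability estimates,'' arXiv:1905.09765.

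\bibitem[Wu et~al.(2026)]{wu26}
Wu, J., Luo, S., and Zhang, J.-T. (2026), ``High-dimensional generalized functional linear models in reproducing kernel Hilbert spaces: consistent model selection and minimax prediction,'' arXiv:2612.26656.

\end{thebibliography}

\end{document}
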